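\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\Ec}{\mathcal E}
\newcommand{\T}{\top}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Kh}{\hat{\boldsymbol K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A short proof of the Markowitz verification theorem\\
for multivariate affine and quadratic Volterra models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
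We give a short proof of the verification theorem of Abi Jaber, Miller and Pham for
the continuous-time Markowitz problem in an incomplete market with unbounded random
coefficients. The theorem yields the optimal portfolio from a solution of a Riccati
backward stochastic differential equation (BSDE), under a non-degeneracy condition and
an exponential moment condition. Our proof uses It\^o's product rule, the maximal
inequality for positive local martingales and the Cauchy--Schwarz inequality. It needs
no Lagrange duality and no auxiliary control problem, and it works with less than half
the original exponent. We also rederive the explicit strategies in affine Volterra
models, given a continuous solution of the Riccati--Volterra equation, and in quadratic
Volterra models, under the original restriction on the correlations. In both cases we
assume a nonzero market price of risk and an exponential moment. In the quadratic case,
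joining the realized past to the forward curve reduces the BSDE to one application of
It\^o's formula to a quadratic form.
\end{abstract}

\section{Introduction}

The problem of \citet{M52} asks for the portfolio of least variance among those with a
prescribed mean. In continuous time it is usually treated as a linear-quadratic control
problem, following \citet{ZL00}. A multiplier removes the constraint, a Riccati equation
solves the unconstrained problem, and the multiplier is then optimized. When the
coefficients are random the Riccati equation is a BSDE, see \citet{LZ02}, \citet{L04}
and \citet{S15}.

Rough volatility \citep{GJR18} leads to markets that are incomplete, non-Markovian and
have unbounded coefficients. \citet{HW19} solved the Markowitz problem for one asset with
Volterra Heston volatility. \citet*{AMP}, cited below as [AMP], proved a general
verification theorem for such markets (their Theorem~3.1). From it they derived explicit
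strategies for multivariate affine models (Theorem~4.4) and quadratic models
(Theorem~5.9). Later work has kept their methods: see \citet{DG26} for the reduction to
an inner control problem, and \citet{AJ22b} for the calculus of the quadratic case.

The purpose of this paper is to shorten the proofs of these three theorems:
\begin{itemize}
\item[(i)] by solving the constrained problem directly;
\item[(ii)] by removing the moving boundary and the kernel estimates from the quadratic case.
\end{itemize}

\noindent\textbf{Main contributions.}
\begin{itemize}
\item \textbf{A direct proof of the verification result} (Theorem~\ref{T:verif}). The
Riccati BSDE says that a certain portfolio $P$ ends at a constant multiple of a state
price density $H$. Under the exponential moment condition, one pathwise inequality shows
that both have square-integrable suprema. Under the non-degeneracy condition, the
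Cauchy--Schwarz inequality then gives the value, the optimal strategy and its uniqueness
together.
\item \textbf{Short derivations of the explicit solutions}, for a nonzero market price
of risk and under exponential moment conditions no stronger than those of [AMP]:
\begin{enumerate}
\item \textbf{the affine case} (Theorem~\ref{T:affine}), given a continuous solution of
the Riccati--Volterra equation. The computation is that of [AMP], but their
change-of-measure argument is no longer needed.
\item \textbf{the quadratic case} (Theorem~\ref{T:quad}), under the correlation condition
\eqref{eq:corr} of [AMP]. We complete the forward curve with the realized past, a device
of \citet{VZ19}. After a linear change of variable, the Riccati operator acts as the
identity on the past. Hence no boundary terms appear, and its kernel is never needed.
\end{enumerate}
\end{itemize}
The formulae for the strategies and the value are those of [AMP], which builds on
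\citet{AJLP19} and \citet{AJ22a}. The duality behind our proof is classical and is
credited in Section~\ref{S:verif}. We use no result of [AMP] or of the general theory of
mean-variance hedging.

\medskip
\noindent\textbf{Outline of the paper.} Section~\ref{S:form} describes the market.
Section~\ref{S:verif} states the verification result and compares our argument with
earlier ones. Sections~\ref{S:affine} and~\ref{S:quad} treat the two classes of models.
Appendix~\ref{A:verif} contains the whole proof of the verification result and can be
read right after its statement. Appendix~\ref{A:lemmas} proves two routine lemmas.

\medskip
\noindent\textbf{Notations.} We write $|\cdot|$ for the Euclidean and Frobenius norms and
$\Ec$ for the stochastic exponential. The space $L^2_n=L^2([0,T],\R^n)$ has inner product
$\langle\cdot,\cdot\rangle_{L^2}$. Its norm and all operator norms are denoted by
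$\|\cdot\|$, and adjoints by a star. For a process $\lambda$, the notation
$\lambda\not\equiv0$ means $\P(\int_0^T|\lambda_t|^2dt>0)>0$.

\section{Formulation of the problem}\label{S:form}

Let $T>0$, and let $(\Omega,\mathcal F,\F,\P)$ satisfy the usual conditions and carry an
$\F$-Brownian motion $(B,B^\perp)$ in $\R^d\times\R^N$. The filtration may be larger than
the Brownian one. The short rate $r$ is deterministic and integrable, and the stocks follow
\[
dS_t=\diag(S_t)\big[(r(t)\one_d+\sigma_t\lambda_t)dt+\sigma_tdB_t\big],
\]
where $\sigma$ and the market price of risk $\lambda$ are continuous and adapted. The
volatility is driven by
\[
W^k=C_k^\T B+\sqrt{1-|C_k|^2}\,B^{\perp,k},\qquad C_k\in\R^d,\quad |C_k|\le1,\quad k=1,\dots,N.
\]
Let $C\in\R^{d\times N}$ have columns $C_1,\dots,C_N$.\footnote{In [AMP] the $C_k$ are
displayed as rows. The products $CZ^2$ and $C^\T\Theta$ written there require them to be
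columns.} Define $U\in\R^{N\times N}$ by $d\langle W\rangle_t=U\,dt$.

\medskip
\noindent\textbf{Mean-variance optimization problem.} If $\pi$ is the vector of amounts
held in the stocks and $\alpha=\sigma^\T\pi$, the wealth solves
\begin{equation}\label{eq:wealth}
dX^\alpha_t=(r(t)X^\alpha_t+\alpha_t^\T\lambda_t)dt+\alpha_t^\T dB_t,\qquad X_0^\alpha=x_0\in\R.
\end{equation}
As in [AMP], the admissible set $\mathcal A$ consists of the progressive $\alpha$ with
$\int_0^T|\alpha_t|^2dt<\infty$ a.s.\ and $\E[\sup_{t\le T}|X_t^\alpha|^2]<\infty$. For
$m\in\R$ the problem is
\begin{equation}\label{eq:MV}
\mathcal V(m)=\inf\big\{\Var(X_T^\alpha):\ \alpha\in\mathcal A,\ \E[X_T^\alpha]=m\big\}.
\end{equation}
Controls that agree $dt\otimes d\P$-a.e.\ are identified.

\medskip
\noindent\textbf{Volterra factors.} This paragraph is needed only in
Sections~\ref{S:affine} and~\ref{S:quad}. Let $K:[0,T]^2\to\R^{N\times N}$ be measurable, with
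\begin{equation}\label{eq:K}
K(t,s)=0\ \text{ for }s>t,\qquad
\bar k^2:=\sup_{t\le T}\int_0^T\big(|K(t,s)|^2+|K(s,t)|^2\big)ds<\infty .
\end{equation}
The kernels in Theorems~4.4 and~5.9 of [AMP] satisfy \eqref{eq:K}. Define
$k_u:\R^N\to L^2_N$ by $k_ux=K(\cdot,u)x$, so that $\|k_u\|\le\bar k$. Let $g_0\in L^2_N$
be deterministic, and let $dI=\mu\,dt+\varsigma\,dW$ with $\mu,\varsigma$ continuous and
adapted. Suppose that $Y_t=g_0(t)+\int_0^tK(t,u)dI_u$ is continuous. Its adjusted forward
curve is
\begin{equation}\label{eq:g}
g_t(s)=\one_{s\ge t}\Big(g_0(s)+\int_0^tK(s,u)dI_u\Big).
\end{equation}

\begin{lemma}\label{L:curve}
The process $g$ has a continuous $L^2_N$-valued version, for which
\begin{equation}\label{eq:curve}
Y\one_{[0,t)}+g_t=g_0+\int_0^tk_u\,dI_u,\qquad t\le T.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{A:curve}. We always use this version.

\section{A generic verification result}\label{S:verif}

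The proof in [AMP] follows the linear-quadratic scheme of \citet{LZ02} and \citet{L04}.
Ours uses two ideas from the dual approach. The first is the Cauchy--Schwarz bound of
\citet{HJ91}; see \citet{C20} for its relation to the efficient frontier. The second is
that the variance-optimal density is itself a terminal wealth \citep{Sch96,GLP98}. The
closest earlier work is \citet{CK07}, where that density is factorized as the opportunity
process times a wealth process; see also \citet[Remark~3.3]{CC24}. Identity \eqref{eq:key}
below is this factorization, written for an arbitrary solution of the BSDE.

That theory does not settle the present problem by itself. It uses a different class of
strategies, and one must still show that a candidate solution is the true one. This can
fail \citep{CK08a}, and it takes a separate argument even in the Heston model
\citep{CK08b}. Here the single estimate \eqref{eq:max} gives both the admissibility of the
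candidate and the budget identity for all its competitors. Table~\ref{tab} lists what is
replaced.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{2.9cm}p{6.6cm}p{4.4cm}}
\hline
Task & [AMP] & This paper\\
\hline\hline
Optimality, value & Lagrange duality theorem, inner problem by completion of squares,
outer maximization & Budget identity and Cauchy--Schwarz\\
Admissibility & Novikov's criterion (twice), Doob's $L^p$ inequality, Cauchy--Schwarz
& Estimate \eqref{eq:max}\\
(H1) in the models & Laplace representation of $\Gamma$, by Girsanov and Gr\"onwall
arguments in the affine case & $\Var(H_T)>0$\\
Quadratic model & Resolvent kernels, Mercer's theorem, a boundary relation, Dirac masses
& Product rule \eqref{eq:ito}\\
Bound on $Z^2$ & Hilbert--Schmidt estimates of kernels & $\|Q_t\|\le1$\\
\hline
\end{tabular}
\caption{The ingredients of the two proofs.}\label{tab}
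\end{table}

The Riccati BSDE is
\begin{equation}\label{eq:BSDE}
d\Gamma_t=\Gamma_t\Big[\big(-2r(t)+|\lambda_t+Z^1_t+CZ^2_t|^2\big)dt
+(Z^1_t)^\T dB_t+(Z^2_t)^\T dW_t\Big],\qquad\Gamma_T=1 .
\end{equation}
In a solution, $\Gamma$ is continuous and adapted with $\Gamma_0\in\R$, and $Z^1,Z^2$ are
progressive with a.s.\ square-integrable paths.

\begin{theorem}\label{T:verif}
Set $a_0=14(2+\|C\|^2)$. Let $(\Gamma,Z^1,Z^2)$ be a solution of \eqref{eq:BSDE} such that
\begin{itemize}
\item[\rm(H1)] $\Gamma_0<e^{2\int_0^Tr(s)ds}$,
\item[\rm(H2)] $\E\big[\exp\big(a_0\int_0^T(|\lambda_s|^2+|Z^1_s|^2+|Z^2_s|^2)ds\big)\big]<\infty$.
\end{itemize}
Then the feedback
\begin{equation}\label{eq:alpha}
\alpha^*_t=-(\lambda_t+Z^1_t+CZ^2_t)\big(X_t^{\alpha^*}-\xi^*e^{-\int_t^Tr(s)ds}\big),
\qquad
\xi^*=\frac{m-\Gamma_0e^{-\int_0^Tr(s)ds}x_0}{1-\Gamma_0e^{-2\int_0^Tr(s)ds}},
\end{equation}
defines an admissible control. It is the unique optimal control for \eqref{eq:MV}, and
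\begin{equation}\label{eq:value}
\mathcal V(m)=\Var(X_T^{\alpha^*})
=\Gamma_0\,\frac{\big|x_0-me^{-\int_0^Tr(s)ds}\big|^2}{1-\Gamma_0e^{-2\int_0^Tr(s)ds}} .
\end{equation}
Moreover, for any solution satisfying {\rm(H2)}, condition {\rm(H1)} is equivalent to
$\lambda\not\equiv0$.
\end{theorem}

\begin{proof}
See Appendix~\ref{A:verif}.
\end{proof}

\begin{remark}\label{R:const}
This contains Theorem~3.1 of [AMP]. There $\Gamma$ is also assumed positive and bounded,
and (H2) is imposed with a constant $a(p)\ge3(8p^2-2p)(1+\tau^2)$, where $p>2$ and
$\tau=\tr(C^\T C)$. Since $\|C\|^2\le1+\tau^2$,
\[
a_0\le42(1+\tau^2)<a(p)/2 .
\]
The same holds if $\tau$ is read as the Frobenius norm of $C$.
\end{remark}

\begin{remark}\label{R:nondeg}
In the two models below we assume $\lambda\not\equiv0$. By continuity, this holds if
$\lambda_0\neq0$. Theorems~4.4 and~5.9 of [AMP] assume instead that $g_0^i(0)>0$ for some
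$i$, in order to obtain (H1). That assumption does not exclude $\lambda\equiv0$, in which
case the denominators in \eqref{eq:alpha} and \eqref{eq:value} vanish (Step~4 of
Appendix~\ref{A:verif}). Our assumption therefore covers every case in which their
formulae are defined.
\end{remark}

\section{Multivariate affine Volterra models}\label{S:affine}

Take $N=d$, $C=\diag(\rho_1,\dots,\rho_d)$, $\nu=\diag(\nu_1,\dots,\nu_d)$,
$D\in\R^{d\times d}$, and $K(t,s)=\one_{s<t}\diag(K_1,\dots,K_d)(t-s)$ with
$K_i\in L^2([0,T])$. Suppose that $V$ is a continuous $\R^d_+$-valued weak solution of
\[
V_t=g_0(t)+\int_0^tK(t,s)\big(DV_s\,ds+\nu\sqrt{\diag(V_s)}\,dW_s\big),
\]
with $g_0\in L^2_d$. (The moment bounds on $V$ assumed in [AMP] force $g_0$ to be bounded.)
Let $\sigma=\sqrt{\diag(V)}$ and $\lambda^i=\theta_i\sqrt{V^i}$, and let $g$ be the curve
\eqref{eq:g} for $Y=V$. The Riccati--Volterra equation is
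\begin{equation}\label{eq:RV}
\begin{aligned}
\psi^i(t)&=\int_0^tK_i(t-s)F_i(\psi(s))ds,\\
F_i(\psi)&=-\theta_i^2-2\theta_i\rho_i\nu_i\psi^i+(D^\T\psi)_i
+\tfrac12\nu_i^2(1-2\rho_i^2)(\psi^i)^2 .
\end{aligned}
\end{equation}

\begin{lemma}\label{L:affine}
Let $\psi\in C([0,T],\R^d)$ solve \eqref{eq:RV}, and put $w(s)=F(\psi(T-s))$. Then
\eqref{eq:BSDE} is solved by
\[
\Gamma_t=\exp\Big(2\int_t^Tr(s)ds+\langle w,g_t\rangle_{L^2}\Big),\qquad Z^1=0,\qquad
Z^{2,i}_t=\nu_i\psi^i(T-t)\sqrt{V^i_t}.
\]
\end{lemma}

\begin{proof}
Equation \eqref{eq:RV} says that $k_t^*w=\psi(T-t)$. Pairing \eqref{eq:curve} with $w$ gives
\[
d\langle w,g_t\rangle_{L^2}=\big(D^\T\psi(T-t)-w(t)\big)^\T V_t\,dt+(Z_t^2)^\T dW_t .
\]
Now apply It\^o's formula to the exponential, and use
$(D^\T\psi)_i-F_i(\psi)+\frac12\nu_i^2(\psi^i)^2=(\theta_i+\rho_i\nu_i\psi^i)^2$.
Finally $\Gamma_T=1$, because $g_T=0$ in $L^2_d$.
\end{proof}

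\begin{theorem}\label{T:affine}
Let $\psi\in C([0,T],\R^d)$ solve \eqref{eq:RV}, and let $\lambda\not\equiv0$. Suppose that,
for some $a>0$,
\[
\max_{i\le d,\ t\le T}\big(\theta_i^2+\nu_i^2\psi^i(t)^2\big)\le\frac a{a_0},\qquad
\E\Big[\exp\Big(a\int_0^T\sum_{i=1}^dV_s^i\,ds\Big)\Big]<\infty .
\]
Then the unique optimal control for \eqref{eq:MV} is the admissible control
\[
\alpha_t^{*i}=-\big(\theta_i+\rho_i\nu_i\psi^i(T-t)\big)\sqrt{V_t^i}\,
\big(X_t^{\alpha^*}-\xi^*e^{-\int_t^Tr(s)ds}\big),\qquad i\le d,
\]
and the value is \eqref{eq:value}, with $\Gamma_0$ from Lemma~\ref{L:affine}.
\end{theorem}

\begin{proof}
Since $a_0(|\lambda|^2+|Z^2|^2)\le a\sum_iV^i$, condition (H2) holds. Apply
Theorem~\ref{T:verif}.
\end{proof}

\section{Multivariate quadratic Volterra models}\label{S:quad}

\subsection{The model}

Let $K$ satisfy \eqref{eq:K}, and let $g_0\in L^2_N$, $D,\eta\in\R^{N\times N}$ and
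$\Theta\in\R^{d\times N}$. As in [AMP], $Y$ is assumed to be a continuous adapted solution of
\[
Y_t=g_0(t)+\int_0^tK(t,s)\big(DY_s\,ds+\eta\,dW_s\big),
\]
the volatility $\sigma$ is linear in $Y$, and $\lambda=\Theta Y$. Let $g$ be the curve
\eqref{eq:g}. Throughout this section we keep the condition of [AMP] that
\begin{equation}\label{eq:corr}
\hat U:=U-2C^\T C\quad\text{is positive semidefinite.}
\end{equation}

\subsection{Integral operators}

Put $\hat D=D-2\eta C^\T\Theta$ and $b=\bar k^2|\hat D|^2$. Let $\Kh$ be the operator on
$L^2_N$ with kernel $K\hat D$. Define
\begin{equation}\label{eq:ops}
J=\Theta(\id-\Kh)^{-1},\quad \ell_t=Jk_t\eta,\quad
Q_t=\Big(\id+2\int_t^T\ell_u\hat U\ell_u^*\,du\Big)^{-1},\quad \Psi_t=-J^*Q_tJ .
\end{equation}
Thus $J:L^2_N\to L^2_d$, $\ell_t:\R^N\to L^2_d$, and $Q_t$ acts on $L^2_d$. The operator
$\boldsymbol\Sigma_t$ of [AMP] is $\int_t^Tk_u\eta\hat U\eta^\T k_u^*du$. Hence the integral
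in \eqref{eq:ops} is their $\Theta\tilde{\boldsymbol\Sigma}_t\Theta^\T$, and $\Psi_t$ is
their Riccati operator.

\begin{lemma}\label{L:ops}
The operators in \eqref{eq:ops} are well defined, and:
\begin{itemize}
\item[\rm(i)] $\|J\|^2\le2|\Theta|^2e^{2bT}$, and if $v$ vanishes on $[0,t)$ then so does $Jv$;
\item[\rm(ii)] $Q_t$ is self-adjoint with $\|Q_t\|\le1$, and $t\mapsto Q_t$ is Lipschitz with
$\dot Q_t=2Q_t\ell_t\hat U\ell_t^*Q_t$ for a.e.\ $t$.
\end{itemize}
\end{lemma}

The proof, a Neumann series and the derivative of an inverse, is in Appendix~\ref{A:ops}.

\subsection{The explicit solution}

The triplet below is the one of [AMP], where $Z^2_t$ is written
$2((\Psi_t\boldsymbol K\eta)^*g_t)(t)$.

\begin{lemma}\label{L:quad}
Let $\phi_t=\int_t^T\big(2r(u)-\tr(U\ell_u^*Q_u\ell_u)\big)du$. Then \eqref{eq:BSDE} is solved by
\[
\Gamma_t=\exp\big(\phi_t+\langle g_t,\Psi_tg_t\rangle_{L^2}\big),\qquad Z^1=0,\qquad
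Z_t^2=2\eta^\T k_t^*\Psi_tg_t .
\]
Moreover, the inequality
\begin{equation}\label{eq:kappa}
|\lambda_t|^2+|Z^2_t|^2\le\kappa\,\big(|Y_t|^2+\|g_t\|^2\big),\qquad t\le T,
\end{equation}
holds with $\kappa=\kappa_0(\Theta):=|\Theta|^2+16\bar k^2|\eta|^2|\Theta|^4e^{4bT}$.
\end{lemma}

\begin{proof}
Write $Z=Z^2$, and join the past of $\lambda$ to the transformed forward curve:
\[
f_t=\lambda\one_{[0,t)}+Jg_t\in L^2_d .
\]

\emph{Step 1: the dynamics of $f$.} Subtract
$\Kh(Y\one_{[0,t)})=\int_0^tk_u\hat DY_u\,du$ from \eqref{eq:curve} and apply $J$. Since
$(D-\hat D)Y=2\eta C^\T\lambda$, we obtain
\[
f_t=Jg_0+\int_0^t\ell_u\big(dW_u+2C^\T\lambda_u\,du\big).
\]

\emph{Step 2: the past separates.} Let $v=\lambda\one_{[0,t)}$. By Lemma~\ref{L:ops}(i), the
functions $Jg_t$ and $\ell_ux$, for $u\ge t$ and $x\in\R^N$, vanish on $[0,t)$. They are
therefore orthogonal to $v$. Thus $\ell_u^*v=0$ for $u\ge t$, and $Q_tv=v$. It follows that
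\begin{equation}\label{eq:split}
\log\Gamma_t=\phi_t+\int_0^t|\lambda_u|^2du-\langle f_t,Q_tf_t\rangle_{L^2},
\qquad Z_t=-2\ell_t^*Q_tf_t .
\end{equation}

\emph{Step 3: the product rule.} By Step~1, Lemma~\ref{L:ops}(ii) and \eqref{eq:split},
\begin{equation}\label{eq:ito}
\begin{aligned}
d\langle f,Qf\rangle_{L^2}
&=\langle f,\dot Qf\rangle_{L^2}dt+2(\ell^*Qf)^\T(dW+2C^\T\lambda\,dt)+\tr(U\ell^*Q\ell)dt\\
&=\tfrac12Z^\T\hat UZ\,dt-Z^\T(dW+2C^\T\lambda\,dt)+(\dot\phi+2r)dt .
\end{aligned}
\end{equation}
To justify the first line, project $f$ and $\ell$ on the first $n$ vectors of an orthonormal
basis of $L^2_d$ and use the finite-dimensional product rule. As $n\to\infty$ the integrands
converge pointwise, and they are bounded by a constant times the continuous process
$(1+\|f\|+|\lambda|)^2$. So dominated convergence applies to the Lebesgue and the stochastic
integrals.

From \eqref{eq:split} and \eqref{eq:ito},
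\[
\frac{d\Gamma}{\Gamma}=d\log\Gamma+\tfrac12Z^\T UZ\,dt
=\Big(-2r+|\lambda|^2+2\lambda^\T CZ+\tfrac12Z^\T(U-\hat U)Z\Big)dt+Z^\T dW .
\]
Since $U-\hat U=2C^\T C$, the drift is $-2r+|\lambda+CZ|^2$. Also $\Gamma_T=1$, because
$\phi_T=0$ and $g_T=0$ in $L^2_N$. Finally $|Z_t|\le2|\eta|\bar k\|J\|^2\|g_t\|$, and
Lemma~\ref{L:ops}(i) gives \eqref{eq:kappa}.
\end{proof}

Let $\Xi=\int_0^T(|Y_t|^2+\|g_t\|^2)dt$. This random variable does not depend on $\Theta$.

\begin{theorem}\label{T:quad}
Assume \eqref{eq:K} and \eqref{eq:corr}. There is a constant $c_0>0$, independent of $\Theta$,
with the following property. Suppose that $\lambda\not\equiv0$ and that
\begin{equation}\label{eq:moment}
\E\big[\exp(a_0\kappa\,\Xi)\big]<\infty
\end{equation}
for a constant $\kappa$ that either {\rm(a)} satisfies \eqref{eq:kappa}, or {\rm(b)} is at
least $c_0|\Theta|^2$. Then the unique optimal control for \eqref{eq:MV} is the admissible
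control
\[
\alpha_t^*=-\Big(\Theta Y_t+2C\eta^\T\int_t^TK(s,t)^\T(\Psi_tg_t)(s)\,ds\Big)
\big(X_t^{\alpha^*}-\xi^*e^{-\int_t^Tr(s)ds}\big),
\]
and the value is \eqref{eq:value}, with $\Gamma_0$ from Lemma~\ref{L:quad}.
\end{theorem}

\begin{proof}
In case (a), the solution of Lemma~\ref{L:quad} satisfies (H2), and Theorem~\ref{T:verif}
applies.

For case (b), choose $c_0$ so that $\kappa_0(\Theta)\le c_0|\Theta|^2$ whenever $|\Theta|\le1$.
If all exponential moments of $\Xi$ are finite, then \eqref{eq:moment} holds with
$\kappa_0(\Theta)$. If not, enlarge $c_0$ so that $\E[\exp(a_0c_0\Xi)]=\infty$. Then (b) and
\eqref{eq:moment} force $|\Theta|<1$, and again \eqref{eq:moment} holds with
$\kappa_0(\Theta)$. Either way we are in case (a).
\end{proof}

\begin{remark}
Theorem~5.9 of [AMP] assumes \eqref{eq:moment} with $a(p)$ in place of $a_0$ and with
$\kappa=c|\Theta|^2(1+|\Theta|^4\hat\kappa(\Theta))$. Here $\hat\kappa\ge0$, and $c$ is an
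unspecified constant, independent of $\Theta$, introduced in their Lemma~5.8 to ensure
\eqref{eq:kappa}. Case (a) covers every $c$ for which \eqref{eq:kappa} holds. Case (b) shows,
without that lemma, that one constant $c=c_0$ yields the conclusion for all $\Theta$. The
smallness condition $|\hat D|\,\|K\|^2_{L^2([0,T]^2)}<1$ of that lemma is not needed.
\end{remark}

\appendix

\section{Proof of the verification result}\label{A:verif}

Let $(\Gamma,Z^1,Z^2)$ solve \eqref{eq:BSDE} and satisfy (H2). Put
\begin{gather*}
\beta_t=e^{\int_t^Tr(s)ds},\qquad\gamma=\Gamma/\beta^2,\qquad x=\beta_0x_0,\qquad
h=\lambda+Z^1+CZ^2,\\
dR=\lambda\,dt+dB,\qquad dM=\sum_{k=1}^N\sqrt{1-|C_k|^2}\,Z^{2,k}dB^{\perp,k},\quad M_0=0.
\end{gather*}
Then $\langle M,B\rangle=0$, and equations \eqref{eq:wealth} and \eqref{eq:BSDE} become
\[
d(\beta X^\alpha)=\beta\alpha^\T dR,\qquad
d\gamma=\gamma\big(|h|^2dt+(h-\lambda)^\T dB+dM\big),\qquad\gamma_T=1 .
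\]

\medskip
\noindent\emph{Step 1: a portfolio and a density.} Define
\[
P=\Ec\Big(-\int_0^\cdot h^\T dR\Big),\qquad H=\Ec\Big(-\int_0^\cdot\lambda^\T dB+M\Big).
\]
The drift of $\gamma P$ is $\gamma P\,(|h|^2-h^\T\lambda-h^\T(h-\lambda))=0$, so that
$d(\gamma P)=\gamma P(-\lambda^\T dB+dM)$. Hence
\begin{equation}\label{eq:key}
\gamma P=\gamma_0H,\qquad\text{and in particular}\qquad P_T=\gamma_0H_T,\quad\gamma_0>0 .
\end{equation}

\medskip
\noindent\emph{Step 2: $\sup P$ and $\sup H$ are square integrable.} Let $L$ be a continuous
local martingale with $L_0=0$, and let $G=\Ec(L+\int_0^\cdot\mu\,dt)$. Then
\[
G_t^2=\Ec(6L)_t^{1/3}\,e^{5\langle L\rangle_t+2\int_0^t\mu\,ds}
\le\Ec(6L)_t^{2/3}+e^{10\langle L\rangle_T+4\int_0^T|\mu|ds}.
\]
Stopping the positive local martingale $\Ec(6L)$ at a level $y>1$ gives Ville's inequality
$\P(\sup\Ec(6L)>y)\le1/y$. Thus $\E[\sup\Ec(6L)^{2/3}]\le1+\int_1^\infty y^{-3/2}dy=3$, and
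\begin{equation}\label{eq:max}
\E\Big[\sup_{t\le T}G_t^2\Big]\le3+\E\Big[e^{10\langle L\rangle_T+4\int_0^T|\mu|ds}\Big].
\end{equation}
(This way of splitting an exponential is familiar from proofs of Novikov's criterion.) Let
$q=|\lambda|^2+|Z^1|^2+|Z^2|^2$. Both $|h|^2$ and $|\lambda|^2$ are at most $(2+\|C\|^2)q$.
So for $G=P$ the exponent in \eqref{eq:max} is
\[
\int_0^T\big(10|h|^2+4|h^\T\lambda|\big)dt\le a_0\int_0^Tq\,dt .
\]
For $G=H$ it is at most $10\int_0^Tq\,dt$. By (H2), both bounds are finite.

\medskip
\noindent\emph{Step 3: Cauchy--Schwarz.} Let $d\tilde X=\vartheta^\T dR$, with
$\tilde X_0\in\R$ and $\sup|\tilde X|$ square integrable. Since
$d\langle H,B\rangle=-H\lambda\,dt$, the product $H\tilde X$ is a local martingale. Its
supremum is integrable by Step~2, so it is a martingale. Taking $\tilde X=1$, $\tilde X=P$ and
$\tilde X=\beta X^\alpha$ in turn, and using \eqref{eq:key}, we get
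\begin{equation}\label{eq:budget}
\E[H_T]=1,\qquad\E[H_T^2]=1/\gamma_0,\qquad\E[H_TX_T^\alpha]=x\quad(\alpha\in\mathcal A).
\end{equation}
Assume now (H1), that is, $\gamma_0<1$. Every $\alpha\in\mathcal A$ with $\E[X^\alpha_T]=m$
satisfies
\begin{equation}\label{eq:CS}
\Var(X_T^\alpha)\ge\frac{\Cov(H_T,X_T^\alpha)^2}{\Var(H_T)}=\frac{\gamma_0(x-m)^2}{1-\gamma_0},
\end{equation}
with equality exactly when $X_T^\alpha$ is an affine function of $H_T$. The last expression is
the right-hand side of \eqref{eq:value}.

Under the feedback \eqref{eq:alpha}, the wealth equation is the linear equation
$d(\beta X-\xi^*)=-(\beta X-\xi^*)h^\T dR$. Its unique solution is
\[
\beta X^{\alpha^*}=\xi^*+(x-\xi^*)P .
\]
So $\alpha^*=-h(x-\xi^*)P/\beta$ has square-integrable paths, and $\alpha^*\in\mathcal A$ by
Step~2. By \eqref{eq:key}, $X_T^{\alpha^*}$ is affine in $H_T$ and has mean
$\xi^*+(x-\xi^*)\gamma_0$. This mean equals $m$, because $\xi^*=(m-\gamma_0x)/(1-\gamma_0)$.
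Hence $\alpha^*$ attains the bound \eqref{eq:CS}. This proves optimality and \eqref{eq:value}.

\medskip
\noindent\emph{Step 4: the two additional assertions.} If $\alpha$ is optimal, then
$X_T^\alpha$ is affine in $H_T$, with the same mean and the same covariance with $H_T$ as
$X_T^{\alpha^*}$. So $X_T^\alpha=X_T^{\alpha^*}$, and the martingale
$H\beta(X^\alpha-X^{\alpha^*})$ vanishes. Thus $X^\alpha=X^{\alpha^*}$, and taking the
quadratic variation of the difference gives $\alpha=\alpha^*$.

Finally, drop (H1). By \eqref{eq:budget}, $\Var(H_T)=1/\gamma_0-1$, so $\gamma_0\le1$. If
$\gamma_0=1$, the martingale $H$ is constant, and $d\langle H,B\rangle=-H\lambda\,dt$ gives
$\lambda\equiv0$. Conversely, if $\lambda\equiv0$, then $P$ is a martingale by Step~2, and
$\gamma_0=\E[P_T]=1$. \qed

\section{Proofs of two technical lemmas}\label{A:lemmas}

\subsection{Proof of Lemma~\ref{L:curve}}\label{A:curve}

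Fix $t$. Because $K(s,u)=0$ for $u>s$, the left side of \eqref{eq:curve} at $s$ equals
$g_0(s)+\int_0^tK(s,u)dI_u$, both for $s<t$ and for $s\ge t$. Integrate this against an element
$e$ of a countable orthonormal basis of $L^2_N$.

The stochastic Fubini theorem \citep[Theorem~2.2]{V12} allows the $ds$ and $dW_u$ integrals of
a jointly measurable, progressive integrand $\chi(s,u)$ to be exchanged when
$\int_0^T(\int_0^T|\chi(s,u)|^2du)^{1/2}ds<\infty$ a.s. Here this quantity is at most
$\sqrt T\,\bar k\sup|\varsigma|$. The drift is handled by the ordinary Fubini theorem. So
\eqref{eq:curve} holds a.s.\ for each $t$.

Its right side and $Y\one_{[0,t)}$ are continuous in $L^2_N$, which gives the continuous
version of $g$. By continuity, a.s.\ this version vanishes on $[0,t)$ for all $t$. \qed

\subsection{Proof of Lemma~\ref{L:ops}}\label{A:ops}

(i) By Cauchy--Schwarz, $|(\Kh v)(s)|^2\le b\int_0^s|v|^2$. By induction,
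$\int_0^s|\Kh^nv|^2\le\|v\|^2(bs)^n/n!$. Hence
\[
\sum_{n\ge0}\|\Kh^n\|\le\Big(\sum_{n\ge0}2^{-n}\Big)^{1/2}
\Big(\sum_{n\ge0}\frac{(2bT)^n}{n!}\Big)^{1/2}=\sqrt2\,e^{bT},
\]
and $J=\Theta\sum_n\Kh^n$ has the stated bound. If $v$ vanishes on $[0,t)$, so does each
$\Kh^nv$, and hence so does $Jv$.

\smallskip
(ii) By \eqref{eq:corr}, $A_t=\id+2\int_t^T\ell_u\hat U\ell_u^*du$ is self-adjoint and
$A_t\ge\id$. So it has a self-adjoint inverse $Q_t$ of norm at most one. The integrand is a
bounded measurable function with values in the separable space of Hilbert--Schmidt operators.
Hence $A$ is Lipschitz and, by Lebesgue's differentiation theorem,
$\dot A_t=-2\ell_t\hat U\ell_t^*$ in norm for a.e.\ $t$. The remaining claims follow from
$Q_t-Q_s=Q_t(A_s-A_t)Q_s$. \qed

\end{document}
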